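# The Cost of False Positive Error Control under Connected-Collider Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The $m$-conservative PC algorithm of Jahn, Chandrasekaran, Eberhardt and Schulman controls false positive error in linear Gaussian models that satisfy $m$-connected-collider faithfulness. On $n$ variables it uses up to $n^22^{d^m}$ conditional independence tests, where $d$ is the degree of the undirected graph. We determine how far this trade-off can be improved. At false discovery rate $\alpha$, the logarithm of the optimal number of tests is $\min\{1/\alpha,2^m\}$, up to factors polynomial in $d$ and $m$ and an additive $2\log n$. This holds once $d$ is at least logarithmic in $m$. For constant $d$, the lower bound holds with a base between $3/2$ and $2$ in place of $2$. Thus, avoiding all false positives has a doubly exponential cost, although the inner base can be reduced from $d$ to $2$. A fixed false discovery rate has only a singly exponential cost. The lower bounds arise on distributions that are faithful to a bounded-degree DAG. Under the randomized exponential time hypothesis, a doubly exponential lower bound also holds for the runtime of arbitrary algorithms that work directly with samples.

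## 1 Introduction

An algorithm that guarantees few false causal claims must do more than find a graph that fits the data. It must also exclude every admissible model that explains the same data without the claimed edges. Weakening the faithfulness assumption admits more such models.

Jahn et al. (2026) made this trade-off quantitative. Their $m$-connected-collider faithfulness condition gets weaker as $m$ grows, starting at $m=1$ from an assumption of Loh and Bühlmann (2014) and Ng et al. (2021). It places every parent of a vertex within distance $m$ in the undirected graph $H^*$ of the model. Their algorithm therefore conditions on all subsets of each ball of radius $m$. If $H^*$ has degree $d$, this takes up to $\binom n2 2^{d^m+1}$ tests.

Existing lower bounds do not explain this cost. Zhang et al. (2024) and Franquesa Monés et al. (2026) showed that testing or learning a Markov equivalence class requires $2^{\Omega(s)}$ tests, where $s$ is the size of the largest undirected clique of its CPDAG. They consider faithful models, in which $s\le d+1$, so their bounds do not grow with $m$. Chickering et al. (2004) proved that large-sample structure learning is NP-hard, whereas in our examples a faithful DAG is easy to find. Drton et al. (2024) studied what follows algebraically from adding one independence to a Gaussian DAG model. We know of no earlier lower bound in terms of $m$.

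**Contributions.** Let $\mathcal M(n,d,m)$ be the class of linear Gaussian models on $n$ variables that satisfy $m$-connected-collider faithfulness and whose undirected graph has degree at most $d$. Write $G^*$ for the true DAG. We consider randomized algorithms that know the parameters and $H^*$, adaptively perform exact tests of statements $X_i\perp X_j\mid X_C$, and return an e-pattern $\widehat{\mathcal E}$. We ask for two properties:

1. **Validity.** $\mathbb E[\mathrm{FDR}(\widehat{\mathcal E},[G^*])]\le\alpha$ for every model in the class.
2. **Power.** For every *faithful* model in the class, $\widehat{\mathcal E}$ has the same adjacencies as $G^*$ with probability at least $2/3$.

With exact tests, the $m$-conservative PC algorithm has both properties for $\alpha=0$. Let $Q(n,d,m,\alpha)$ be the smallest worst-case number of tests of any such algorithm. Put
$$\lambda_d=2-2^{1-\lfloor d/4\rfloor},$$
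and read $1/0$ as $\infty$. Throughout, $c_1,c_2>0$ are absolute constants.

**Theorem 1.** *Let $d\ge8$, $m\ge20$ and $0\le\alpha\le1/10$. For all $n\ge n_0(d,m)$,*
$$c_1\,2^{\,c_1\min\{1/\alpha,\ d\lambda_d^m\}}\ \le\ Q(n,d,m,\alpha)\ \le\ n^2\,2^{\,c_2(dm^2\log d)\min\{1/\alpha,\ d2^m\}}.$$
*If $\alpha\ge2^{-m/4}$, then also $Q(n,d,m,\alpha)\ge c_12^{c_1m/\alpha}$. The upper bound is attained by a deterministic algorithm that returns a single CPDAG, which is the true CPDAG whenever the model is faithful.*

We always have $\lambda_d\ge3/2$, and $\lambda_d^m\ge2^{m-1}$ when $d\ge4\log_2m+8$. In that range, for $\alpha=0$ and ignoring the factor $n^2$, the theorem gives
$$\log_2\log_2Q=m+O(\log(dm)).$$
The bound of Jahn et al. gives $m\log_2d$. For fixed $d$ and fixed $\alpha>0$, the cost instead lies between $2^{\Omega(m)}$ and $n^22^{O(m^2)}$.

The finite-sample guarantee of Jahn et al. involves a bound $\Delta$ on the degree of $G^*$, which their algorithm does not use. The next result shows how much an algorithm can gain by knowing it.

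**Theorem 2.** *Let $d\ge8$, $m\ge20$ and $2(d+m)\le\Delta\le2^{m/8}$. Restrict the class to models whose DAG has degree at most $\Delta$. For $\alpha=0$ and $n\ge n_0(d,m)$, the optimal number of tests is between $d^{c_1m\Delta}$ and $n^2d^{c_2m\Delta}$.*

One might hope to avoid these bounds by working with the covariance matrix in place of independence tests. Under standard complexity assumptions, this does not remove the doubly exponential cost.

**Theorem 3.** *Let $d=8$, $m=100\lceil\log_2n\rceil$ and $\alpha=1/(6n)$. Consider a randomized algorithm that is given $H^*$ and may draw independent samples. Suppose it satisfies validity. Suppose it also satisfies power on those faithful models in which every partial correlation of every adjacent pair is at least $n^{-31}$ in absolute value. Then it does not run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and it does not run in time $2^{o(n)}$ unless the randomized exponential time hypothesis fails.*

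Under that hypothesis, the theorem excludes the runtimes $2^{2^{o(m)}}n^{O(1)}$ and $2^{o(1/\alpha)}n^{O(1)}$.

## 2 Background

### 2.1 Linear Gaussian models and hidden edges

A linear Gaussian structural equation model (SEM) on a DAG $G$ consists of the equations
$$X_j=\sum_{i\in\mathrm{Pa}(j)}A_{ji}X_i+\varepsilon_j,$$
with nonzero edge weights and independent centered Gaussian noise terms of variances $v_j>0$. Its precision matrix is
$$K=\Sigma^{-1}=B^\top B,\qquad B=\mathrm{diag}(v)^{-1/2}(I-A).\tag{1}$$
Its undirected graph $H$ joins $i\neq j$ when $K_{ij}\ne0$. We write $\mathrm{Ne}(j)$ for the neighbors of $j$ in $H$, and $\mathrm{Ne}^m(j)$ for the vertices other than $j$ within distance $m$ of it. An SEM is *faithful* if each of its conditional independencies is a d-separation of $G$.

Every ordering of the variables yields an SEM with the same distribution, by regressing each variable on its predecessors. All these SEMs share the graph $H$, and any of them could be the true model.

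**Definition 4.** An edge of $G$ is *visible* if its endpoints are adjacent in $H$, and *hidden* otherwise. The SEM satisfies *$m$-connected-collider faithfulness* if, for each vertex $v$, at most $m-1$ edges lie on directed paths of hidden edges that start at $v$.

This is equivalent to Definition 8 of Jahn et al. (2026). By their Lemma 7, an edge is hidden exactly when the colliders based at it are unfaithful. Moreover, a DAG has a unique root exactly when all its vertices are reachable from one vertex. Faithful SEMs have no hidden edges.

**Lemma 5** (Jahn et al., 2026, Proposition 9)**.** *Under $m$-connected-collider faithfulness, $\mathrm{Pa}(j)\subseteq\mathrm{Ne}^m(j)$ for all $j$.*

### 2.2 False positive error

Let $[G]$ be the CPDAG of $G$, and let $\mathrm{Ad}$ count adjacencies. Write $\mathcal C\preceq\mathcal D$ if every d-separation of $\mathcal D$ holds in $\mathcal C$. Following Taeb et al. (2024), set
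$$\mathrm{FD}(\widehat{\mathcal C},\mathcal C^*)=\mathrm{Ad}(\widehat{\mathcal C})-\max_{\mathcal A\preceq\widehat{\mathcal C},\ \mathcal A\preceq\mathcal C^*}\mathrm{Ad}(\mathcal A),\qquad \mathrm{FDR}=\frac{\mathrm{FD}}{\max(\mathrm{Ad}(\widehat{\mathcal C}),1)}.$$
An e-pattern (Ramsey et al., 2006) represents a set of DAGs with common adjacencies, which we require to be nonempty. As in Jahn et al., its false discovery is the minimum over this set.

If $\mathcal A\preceq\mathcal C$, then every adjacency of $\mathcal A$ is an adjacency of $\mathcal C$. Hence $\mathrm{FD}$ is at least the number of false adjacencies. Our lower bounds use only this fact, so they also apply to error measures that ignore orientations. The upper bound uses the following criterion.

**Lemma 6** (Kočka et al., 2001)**.** *Fix a topological order of $G$. Then $\mathcal C\preceq[G]$ if and only if $\mathrm{Pa}(j,G)$ d-separates $i$ and $j$ in $\mathcal C$ whenever $i$ precedes $j$ and $i\notin\mathrm{Pa}(j,G)$.*

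## 3 Counting hidden parents

Call $i$ a *hidden parent* of $j$ if $i\to j$ is a hidden edge. Lemma 5 leaves room for about $d^m$ hidden parents. The true maximum is much smaller.

**Proposition 7.** *Let $m\ge2$. In every model in $\mathcal M(n,d,m)$, each vertex has at most*
$$k^*=d(d+4m)\,2^{m-2}$$
*hidden parents.*

Any two parents of $j$ receive a nonzero contribution to their entry of $K$ from the common child $j$. Since $H$ is sparse, most of these contributions must be cancelled by a term of the opposite sign. The signs on the outgoing hidden edges of a parent therefore act as a short codeword that nearly identifies it. The proof, in Appendix B, uses the random-sign form of an argument of Hansel (1964). Cheon and Shader (2000) proved a related sparsity bound for orthogonal matrices with a full row. Section 5 gives models with $\Omega(d\lambda_d^m)$ hidden parents, so the base $2$ is optimal.

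## 4 An algorithm with fewer tests

Let $\mathcal L_k$ be the list of all tests $(\{i,j\},C_1\cup C_2)$ with
$$C_1\subseteq\mathrm{Ne}(j),\qquad C_2\subseteq\mathrm{Ne}^m(j),\qquad |C_2|\le k,\qquad i\notin C_1\cup C_2\cup\{j\}.$$

**Algorithm 1** (input: $H^*$, $m$ and $k$).

1. Perform all tests in $\mathcal L_k$.
2. Join the pairs for which no independence was found. For every other pair, fix one separating set.
3. Orient each unshielded triple as a collider if its center is not in the separating set of its ends. Compute a consistent DAG extension $\widehat G$, if there is one.
4. If $\widehat G$ exists and its d-separations agree with every test result, return $[\widehat G]$. Otherwise return the empty graph.

**Proposition 8.** *Algorithm 1 returns $[G^*]$ on every faithful model. On every model in $\mathcal M(n,d,m)$ with $m\ge2$, its false discovery rate is at most $2dm/(k+1)$. It is zero if no vertex has more than $k$ hidden parents.*

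The reason is that the average vertex has fewer than $m$ hidden parents. Vertices with many hidden parents are rare, and a positive false discovery rate allows us to make mistakes at them.

**Complexity analysis.** Since $|\mathrm{Ne}^m(j)|\le d^m$, we have
$$|\mathcal L_k|\le n^2\,2^d\,(d^m+1)^k.\tag{2}$$
Consistent extensions can be found in polynomial time (Dor and Tarsi, 1992). The runtime is therefore polynomial in $n$ and $|\mathcal L_k|$.

The shorter list can also be used with finite samples. The proof of Theorem 1 of Jahn et al. needs only that the list contains all true parent separation statements. By Lemma 5 and Proposition 7, this holds for $\mathcal L_{k^*}$, even if it is built from a supergraph of $H^*$ of degree $d$.

## 5 Lower bounds

### 5.1 A family of models that look faithful

Let $d\ge 8$. Let $T$ be a tree whose edges point toward its root $r_1$, and in which each vertex has at most $d/2$ parents. A *leaf* is a non-root vertex without parents. For $M\ge1$, form the DAG $G_0$ by adding a path $r_1\to\dots\to r_M$ and a triangle $\{r_t,a_t,b_t\}$ for each $t\le M$. The equations are
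$$\begin{aligned}
X_u&=\textstyle\sum_{w\in\mathrm{Pa}(u)}X_w+\varepsilon_u&&(u\in T),\\
X_{r_{t+1}}&=X_{r_t}+\varepsilon_{r_{t+1}}&&(t<M),\\
X_{a_t}&=X_{r_t}+\varepsilon_{a_t},\qquad X_{b_t}=X_{r_t}-\theta_tX_{a_t}+\varepsilon_{b_t}&&(t\le M).
\end{aligned}\tag{3}$$

The noise terms of $a_t$ and $b_t$ have variance $1$. The noise variances $v_u$ of the non-root vertices of $T$ are distinct powers of two, and we put $\tau=1+\sum_{u\in T\setminus\{r_1\}}v_u$.

Write $\nu_t=\mathrm{Var}(\varepsilon_{r_{t+1}})$ and $\sigma_t=\nu_1+\dots+\nu_{t-1}$, and set
$$\tau_t=\Big(\frac1{\tau+\sigma_t}+\frac1{\nu_t}\Big)^{-1}\quad(t<M),\qquad\tau_M=\tau+\sigma_M,\qquad\theta_t=\frac{\tau_t}{1+\tau_t}.$$
We choose $\nu_1,\nu_2,\dots$ in turn, each large enough that $\tau_t>\sigma_t$.

The only free parameter is the variance $s>0$ of $\varepsilon_{r_1}$. Call the resulting distribution $P_s$. By (1), its undirected graph is the moral graph of $G_0$, which has degree at most $d$. Indeed, each entry of $K$ on a moral edge consists of one nonzero term, except for $K_{r_ta_t}=-1-\theta_t\neq0$.

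For any set $C$ that avoids $a_t$ and $b_t$, equation (3) gives
$$\mathrm{Cov}(X_{a_t},X_{b_t}\mid X_C)=\frac{\mathrm{Var}(X_{r_t}\mid X_C)-\tau_t}{1+\tau_t}.\tag{4}$$
Each triangle thus becomes unfaithful when one conditional variance hits a prescribed value. No other faithfulness violations occur, and a single test reveals very little about $s$.

**Proposition 9.** *If $i$ and $j$ are d-connected given $C$ in $G_0$, then $X_i\perp X_j\mid X_C$ holds under $P_s$ for at most one value of $s$.*

### 5.2 Reversing the tree

For a set $Z$ of leaves, put $s_Z=1+\sum_{z\in Z}v_z$. These numbers are distinct, and under $P_{s_Z}$ we have $\mathrm{Var}(X_{r_1}\mid X_Z)=\tau$. We will explain $P_{s_Z}$ by a DAG that starts with $Z$, reverses the rest of $G_0$, and omits all the edges $a_t\to b_t$. Reversing edges creates new ones, as in the arc reversals of Shachter (1986). The difficulty is to keep the number of hidden edges reachable from each vertex small.

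For example, let $M=1$, let $T$ be $z_1\to u_1\to r_1\leftarrow u_2\leftarrow z_2$, and let $Z=\{z_1,z_2\}$. In the ordering $z_1,z_2,a_1,b_1,r_1,u_1,u_2$, the vertices $a_1$ and $b_1$ are not adjacent. Both leaves have hidden edges to $a_1$, $b_1$ and $r_1$. The only other hidden edge is $z_2\to u_1$. In particular, reversing the tree creates no hidden edge between its inner vertices.

**Definition 10.** Let $Z$ be a set of leaves. For each vertex $u$ of $T$, number its parents outside $Z$ as $u_1,u_2,\dots$. Give the edge $u_i\to u$ cost $i$, and give edges out of $Z$ cost $0$. We call $Z$ *$h$-cheap* if, for some numbering, every path from $Z$ to the root has total cost at most $h$.

**Proposition 11.** *Suppose $Z$ is $h$-cheap and $h+5M\le m$. Then $P_{s_Z}$ is the distribution of an SEM that satisfies $m$-connected-collider faithfulness and whose DAG $G_Z$ has none of the adjacencies $\{a_t,b_t\}$. The degree of $G_Z$ is at most $|Z|+d+m$, and every vertex of $Z$ is a hidden parent of $a_M$.*

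### 5.3 Counting tests

An algorithm that reports the adjacencies of $G_0$ must exclude the models $G_Z$. By Proposition 9, each test excludes at most one of them. Hiding one separating set among many is also the strategy of Zhang et al. (2024), who place it inside a clique.

**Proposition 12.** *Let $\mathcal Z$ be a nonempty family of $h$-cheap sets. Suppose that $h+5M\le m$, that $n\ge|T|+3M$, and that $\alpha\,\mathrm{Ad}(G_0)<7M/12$. Then every algorithm with validity and power uses more than $|\mathcal Z|/8$ tests in the worst case. Validity is needed only on the models $G_Z$, and power only on one faithful model on $G_0$.*

It remains to find many cheap sets. A binomial tree with truncated branching supplies them.

**Lemma 13.** *For all integers $h\ge0$ and $0\le N\le\lfloor d/4\rfloor\lambda_d^h$, there is a tree $T$ as above, with at most $2N+1$ vertices, that has a set of $N$ leaves all of whose subsets are $h$-cheap.*

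Theorems 1 and 2 follow from these statements and Section 4; see Appendix B. The instances for Theorem 1 are small, with a number of non-isolated variables linear in the exponent of the lower bound. In particular, without any faithfulness assumption, even $\alpha=1/10$ and $d=8$ require $2^{\Omega(n)}$ tests.

### 5.4 Algorithms that use samples

To prove Theorem 3, we feed the tree with variables that encode a graph. The conditional variance in (4) then hits its target exactly when the inputs left out of the conditioning set form an independent set of a prescribed size. Otherwise it misses the target by an inverse polynomial amount. The reversal argument of Section 5.2 turns each such independent set into an admissible model with $m=O(\log n)$.

The resulting obstacle is computational. With polynomially many samples, all partial correlations can be estimated to within $n^{-31}/4$ with probability $1-\alpha$. One can then keep the pairs whose estimates all exceed $n^{-31}/2$ in absolute value, and mark all unshielded triples as ambiguous. This meets both requirements of Theorem 3 in time $2^{O(n)}$.

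## 6 Discussion

The doubly exponential cost of the $m$-conservative PC algorithm is inherent in its guarantee of no false positives under exact tests. Its inner base can be lowered from $d$ to $2$, and no smaller base works for all $d$. Allowing a fraction $\alpha$ of false discoveries replaces $2^m$ by $1/\alpha$ in the exponent. False discovery rate control is usually motivated by statistical power, but here it also saves one full exponential in computation.

Some gaps remain. For fixed $d$ and $\alpha=0$, we only locate the optimal inner base in $[\lambda_d,2]$. For fixed $d$ and $2^{-m/4}\le\alpha\le1/10$, the exponent lies between the orders $m/\alpha$ and $m^2/\alpha$. In that range, the size of the largest conditioning set needed is exactly of order $m/\alpha$, as shown after the proof of Theorem 1. Theorem 2 does not cover constant $\Delta$, and the constants in Theorem 3 are not optimized.

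Finally, Algorithm 1 returns the empty graph when no DAG matches its test results. On such data, the $m$-conservative PC algorithm with the list $\mathcal L_{k^*}$ can be more informative. We have not addressed the cost of its orientation step.

## A Additional background

**Gaussian models.** In a linear Gaussian SEM, every d-separation is a conditional independence, and the faithful parameters of each DAG are dense (Spirtes et al., 2001). Regressing $X_j$ on any set of other variables that contains $\mathrm{Ne}(j)$ gives the coefficients $-K_{ij}/K_{jj}$.

**Complexity.** Deciding whether a graph with $p$ vertices and degree at most $3$ has an independent set of a given size is NP-complete (Garey et al., 1976). The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $p$ variables in time $O(2^{cp})$. It excludes bounded-error algorithms with runtime $2^{o(p)}$ for this independent set problem (Impagliazzo et al., 2001; Johnson and Szegedy, 1999).

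**Polytrees.** The next fact is folklore. We include a proof because we reuse one of its steps.

**Lemma 14.** *A linear Gaussian SEM whose skeleton is a tree is faithful.*

*Proof.* Suppose the path between $i$ and $j$ is d-connecting given $C$. We use induction on its length. If it has an inner non-collider $u$, then $u\notin C$ and $X_i\perp X_j\mid X_{C\cup\{u\}}$. Therefore
$$\mathrm{Cov}(X_i,X_j\mid X_C)=\frac{\mathrm{Cov}(X_i,X_u\mid X_C)\,\mathrm{Cov}(X_u,X_j\mid X_C)}{\mathrm{Var}(X_u\mid X_C)}\ne0.$$
Otherwise, up to symmetry, the path is $i\to j$ or $i\to c\leftarrow j$.

In the first case, deleting the edges into $j$ leaves one part containing $j$ and one part for each parent of $j$. Integrating over each part shows that the density of $(X_i,X_j)$ given $X_C$ has the form
$$f(x_i)\,g(x_j)\,\varphi(x_j-A_{ji}x_i).\tag{5}$$
Here $\varphi$ is the density of $\varepsilon_j+\sum_{w\ne i}A_{jw}X_w$ given the variables of $C$ in the parts of the other parents. It is a nondegenerate Gaussian density. Hence the logarithm of (5) has a nonzero $x_ix_j$ term.

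In the second case, we delete the edges into $c$ and obtain the form $f(x_i)g(x_j)\psi(A_{ci}x_i+A_{cj}x_j)$. Let $\varphi$ be the analogous density for $\varepsilon_c$ and the remaining parents of $c$. If $c\in C$, then $\psi(y)=\varphi(x_c-y)$. Otherwise $\psi(y)=\int\varphi(x-y)L(x)\,dx$, where $L(x)$ is the likelihood, given $X_c=x$, of the variables of $C$ in the part of $c$. One of these variables is a descendant of $c$, and it has a nonzero coefficient on $X_c$ because the directed path to it is unique. So $\log L$ is a strictly concave quadratic. In both situations $\log\psi$ is a strictly concave quadratic, which again gives a nonzero $x_ix_j$ term. ∎

## B Proofs

We begin with the statements of Sections 3 and 4.

**Proof of Proposition 7.** Let $R$ be the set of hidden parents of $j$. For $i\in R$, let $D_i$ be the set of vertices $x\neq j$ for which $i\to x$ is a hidden edge. Then $|D_i|\le m-2$. Write $\mathrm{Ne}[i]=\mathrm{Ne}(i)\cup\{i\}$. Column $i$ of $B$ is supported on $\mathrm{Ne}[i]\cup D_i\cup\{j\}$.

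Give each vertex $x$ an independent uniform sign $\omega_x$. Let $S$ be the set of $i\in R$ such that $\mathrm{sign}(B_{xi}B_{ji})=\omega_x$ for all $x\in D_i$. Then $\mathbb E|S|\ge2^{-(m-2)}|R|$. It suffices to show that $|S|\le d(d+4m)$ for every choice of signs.

Let $i,i'\in S$ have distance at least $3$ in $H$. By (1),
$$0=B_{ji}B_{ji'}K_{ii'}=\sum_x(B_{xi}B_{ji})(B_{xi'}B_{ji'}).$$
The term $x=j$ is positive, so the term of some $x\ne j$ is negative. This $x$ belongs to both $\mathrm{Ne}[i]\cup D_i$ and $\mathrm{Ne}[i']\cup D_{i'}$. It is not in $\mathrm{Ne}[i]\cap\mathrm{Ne}[i']$, by the distance assumption. It is not in $D_i\cap D_{i'}$, since both factors would then have sign $\omega_x$. Hence $i'\in\mathrm{Ne}[x]$ for some $x\in D_i$, or the same holds with $i$ and $i'$ exchanged.

At most $d^2$ other vertices lie within distance $2$ of any vertex. Counting ordered pairs in $S$ therefore gives
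$$|S|(|S|-1)\le|S|\,d^2+2|S|(m-2)(d+1).$$
Thus $|S|\le1+d^2+2(m-2)(d+1)\le d(d+4m)$. ∎

**Proof of Proposition 8.** In a faithful model all edges are visible, so $\mathcal L_k$ contains a separating set for every non-adjacent pair. Steps 2 and 3 recover the true adjacencies and unshielded colliders, and step 4 returns $[G^*]$.

Now take any model in the class. The empty graph has no false discoveries, so assume that $[\widehat G]$ is returned. Let $n'$ be the number of non-isolated vertices of $H^*$.

If $i\notin\mathrm{Ne}[j]$, then $X_i\perp X_j\mid X_{\mathrm{Ne}(j)}$, and this test is in the list. So the skeleton of $\widehat G$ is contained in $H^*$ and has degree at most $d$. In particular, we may assume $n'>0$. If $i\in\mathrm{Ne}(j)$, the test given $\mathrm{Ne}(j)\setminus\{i\}$ finds a dependence. By step 4, $j$ is then not isolated in $\widehat G$. Hence $\mathrm{Ad}(\widehat G)\ge n'/2$.

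Call a vertex *heavy* if it has more than $k$ hidden parents in $G^*$. By Lemma 5, isolated vertices of $H^*$ are isolated in $G^*$. Each other vertex has fewer than $m$ outgoing hidden edges. So there are at most $mn'/(k+1)$ heavy vertices.

We now use the deletion argument from the proof of Theorem 1 of Jahn et al. Obtain $G'$ from $\widehat G$ by deleting all edges at heavy vertices. Deleting edges preserves d-separations, so $[G']\preceq[\widehat G]$.

Let $i$ precede $j$ in a topological order of $G^*$, with $i\notin\mathrm{Pa}(j,G^*)$. If $j$ is heavy, it is isolated in $G'$. Otherwise, the true independence $X_i\perp X_j\mid X_{\mathrm{Pa}(j,G^*)}$ is in $\mathcal L_k$ by Lemma 5, so it is a d-separation of $\widehat G$. In both cases $\mathrm{Pa}(j,G^*)$ d-separates $i$ and $j$ in $G'$. Lemma 6 gives $[G']\preceq[G^*]$.

It follows that $\mathrm{FD}$ is at most $d$ times the number of heavy vertices. This is zero if there are none, and in general
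$$\mathrm{FDR}\le\frac{d\,mn'/(k+1)}{n'/2}=\frac{2dm}{k+1}.\qquad∎$$

Next we analyze the family $P_s$.

**Proof of Proposition 9.** *Case 1: $\{i,j\}=\{a_t,b_t\}$ for some $t$.* By (4), independence is equivalent to $\mathrm{Var}(X_{r_t}\mid X_C)=\tau_t$. If $C$ contains one of $r_1,\dots,r_t$, this variance is at most $\sigma_t<\tau_t$ for every $s$.

Otherwise, we claim that it is strictly increasing in $s$. Start from $\mathrm{Var}(X_{r_1}\mid X_{C\cap T})$, which equals $s$ plus a constant. For $t'=1,\dots,t-1$, condition on $C\cap\{a_{t'},b_{t'}\}$ and then pass from $r_{t'}$ to $r_{t'+1}$. Finally, condition on the remaining vertices of $C$, which are descendants of $r_t$.

Each passage adds a constant to the current variance $w$. Each conditioning step observes multiples of the current variable, perturbed by independent noise with a nonsingular covariance that does not depend on $s$. It therefore maps $w$ to $(1/w+\gamma)^{-1}$, where $\gamma\in[0,\infty)$ does not depend on $s$. All these maps are strictly increasing, which proves the claim.

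*Case 2: all other pairs.* We show that independence never holds. Let $G_0^-$ be $G_0$ without the edges $a_t\to b_t$. Its skeleton is a tree. For each $t$, make one of the following substitutions, none of which changes the answer to the test.

- If $a_t\in C$, replace $X_{b_t}$ by $X_{b_t}+\theta_tX_{a_t}=X_{r_t}+\varepsilon_{b_t}$.
- If $b_t\in C$ and $a_t\notin C$, replace $X_{a_t}$ by $X_{a_t}+\frac{\theta_t}{1+\theta_t^2}X_{b_t}$. This variable is independent of $X_{b_t}$ given $X_{r_t}$.
- If neither is in $C$, then at least one of them does not occur in the test. Replace that variable by $X_{r_t}$ plus fresh noise.

The result is an SEM on $G_0^-$. The weights from $r_t$ to $a_t$ and $b_t$ lie in $\{1,\ 1-\theta_t,\ (1+\theta_t)/(1+\theta_t^2)\}$, so they are nonzero. By Lemma 14, it suffices to show that $i$ and $j$ are d-connected given $C$ in $G_0^-$.

Take a d-connecting path in $G_0$. If it uses the edge $a_t\to b_t$, then one of its ends reads $a_t\to b_t\leftarrow r_t$ or $b_t\leftarrow a_t\leftarrow r_t$. Replace this end by $a_t\leftarrow r_t$ or $b_t\leftarrow r_t$, respectively. The status of $r_t$ on the path does not change. All remaining colliders lie in $T$ and have the same descendants in $G_0^-$ as in $G_0$. So the new path is d-connecting in $G_0^-$. ∎

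We state the reversal step in a form that also serves for Theorem 3. For a vertex $u$ of a tree directed toward its root, let $T_u$ consist of $u$ and its ancestors in the tree.

**Lemma 15.** *Let $X_Z$ be a Gaussian vector. Suppose that the vertices $u$ of a tree directed toward its root satisfy*
$$X_u=\sum_iX_{u_i}+\mu_u+\xi_u.$$
*Here $u_1,u_2,\dots$ are the parents of $u$, each $\mu_u$ is a linear form in $X_Z$, and the $\xi_u$ are nondegenerate centered Gaussians, independent of each other and of $X_Z$. Let $W$ be a vector of linear functions of the root variable and of further independent Gaussian noise.*

*Place $X_Z$, $W$ and the root first. Then list the other vertices by increasing distance from the root, with $u_1$ before $u_2$ and so on. The regression of $X_{u_i}$ on its predecessors is a linear combination of*
$$X_u,\quad X_{u_1},\dots,X_{u_{i-1}},\quad\mu_u,\quad\text{and the }\mu_w\text{ with }w\in T_{u_i}\cup T_{u_{i+1}}\cup\cdots.$$

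*Proof.* Put $F=\{u\}\cup T_{u_i}\cup T_{u_{i+1}}\cup\cdots$ and
$$R=\sum_{w\in F}\xi_w=X_u-\sum_{i'<i}X_{u_{i'}}-\sum_{w\in F}\mu_w.$$
If a tree vertex $w$ precedes $u_i$, then $T_w$ either contains $F$ or is disjoint from it. So every predecessor of $u_i$ is a linear function of $R$, of $X_Z$, and of noise terms that do not occur in $R$.

Given all of these quantities, the conditional mean of $X_{u_i}=\sum_{w\in T_{u_i}}(\mu_w+\xi_w)$ is $\sum_{w\in T_{u_i}}\mu_w+\beta R$ for a constant $\beta$. By the displayed identity, this expression is a function of the predecessors and has the stated form. It is therefore also the conditional mean given the predecessors. ∎

**Proof of Proposition 11.** Fix a numbering that shows $Z$ to be $h$-cheap. Let $G_Z$ be the DAG of $P_{s_Z}$ for the ordering
$$Z;\qquad a_M,b_M,r_M;\quad\dots;\quad a_1,b_1,r_1;\qquad\text{the rest of }T\text{ as in Lemma 15}.$$
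The leaves in $Z$ are independent, so they have no parents.

Consider the block $\{a_t,b_t,r_t\}$ with $t<M$. Given $X_{r_{t+1}}$, the other variables in the earlier blocks are independent of the vector formed by this block and $X_Z$. So the parents of its vertices lie in the block itself or in $Z\cup\{r_{t+1}\}$. Since $\mathrm{Var}(X_{r_t}\mid X_Z)=\tau+\sigma_t$, we have
$$\mathrm{Var}(X_{r_t}\mid X_Z,X_{r_{t+1}})=\tau_t.$$
By (4), $a_t$ is not a parent of $b_t$. The same argument applies to $t=M$, with $r_{t+1}$ omitted. The only possible hidden edges within or between the blocks are $r_{t+1}\to a_t$ and $r_{t+1}\to b_t$. There are $2(M-1)$ of these.

Now apply Lemma 15 to the tree $T\setminus Z$, where $\mu_u$ is the sum of the $X_z$ over the parents $z\in Z$ of $u$ in $T$. In $G_Z$, each parent of $u_i$ is of one of two kinds:

- It is $u$, or another parent of $u$ in $T$. The edge is then in the moral graph of $G_0$, so it is visible.
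- It is a vertex of $Z$ that lies in $T_{u_{i'}}$ for some $i'\ge i$.

So a hidden edge into $T\setminus\{r_1\}$ must start in $Z$. For $z\in Z$, each edge $u_{i'}\to u$ on the path from $z$ to the root accounts for at most $i'$ such edges, namely those from $z$ to $u_1,\dots,u_{i'}$. There are at most $h$ of them in total. In addition, $z$ has at most $3M$ edges to the blocks.

No edge enters $Z$. Hence at most
$$h+3M+2(M-1)<m$$
hidden edges are reachable from any one vertex, as required.

Each vertex has at most $d$ visible edges, at most $m-1$ outgoing hidden edges and at most $|Z|+1$ incoming hidden edges. This gives the degree bound. Finally, $\mathbb E[X_{a_M}\mid X_Z]=\sum_{z\in Z}X_z$, and no leaf is adjacent to $a_M$ in $H$. ∎

**Proof of Proposition 12.** Pad all models with isolated variables so that they have $n$ vertices. They all have the same undirected graph. There are finitely many tests, so by Proposition 9 some $P_{s_*}$ is faithful to $G_0$.

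Suppose that the algorithm uses at most $|\mathcal Z|/8$ tests. Fix its random choices and run it on $P_{s_*}$. By the Markov property and Proposition 9, each test in this run has a different answer for at most one value of $s$. The numbers $s_Z$ are distinct. So the run on $P_{s_Z}$ is identical for at least $7/8$ of the sets $Z\in\mathcal Z$.

By power, the run on $P_{s_*}$ returns the adjacencies of $G_0$ with probability at least $2/3$. Averaging gives a set $Z$ for which the run on $P_{s_Z}$ returns them with probability at least $7/12$. By Proposition 11, $G_Z$ is an admissible true DAG for this distribution, and at least $M$ of these adjacencies are false. Hence
$$\mathbb E[\mathrm{FDR}(\widehat{\mathcal E},[G_Z])]\ge\frac7{12}\cdot\frac M{\mathrm{Ad}(G_0)}>\alpha,$$
which contradicts validity. ∎

**Proof of Lemma 13.** Put $q=\lfloor d/4\rfloor\ge2$ and $\lambda=\lambda_d=2(1-2^{-q})$. Bernoulli's inequality gives $\lambda^q\ge2^q(1-q2^{-q})\ge2^{q-1}$. Hence $\lambda^{-q}\le2-\lambda$, and
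$$\sum_{i=1}^q\lambda^{-i}=\frac{1-\lambda^{-q}}{\lambda-1}\ge1.$$
Let $f(h)$ be the number of words over $\{1,\dots,q\}$ whose letters sum to at most $h$, including the empty word. Then $f(h)=2^h$ for $h\le q$, and $f(h)=1+\sum_{i=1}^qf(h-i)$ for $h>q$. By induction, $f(h)\ge\lambda^h$.

Choose a prefix-closed set of $\max(1,\lceil N/q\rceil)$ such words. Make the word $wi$ a parent of $w$, so that the empty word is the root. Attach $N$ new leaves, at most $q$ to each word. The resulting tree has at most $2N+1$ vertices, and each vertex has at most $2q\le d/2$ parents.

Let $Z$ be any set of new leaves. At each vertex, first number the parents that are words, in the order of their last letters. Then number the new leaves outside $Z$. The path from a leaf in $Z$ that is attached to $w$ has cost at most the letter sum of $w$, which is at most $h$. ∎

We can now prove the three theorems.

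**Proof of Theorem 1.** For the upper bound, run Algorithm 1 with $k=\min\{\lfloor2dm/\alpha\rfloor,k^*\}$. Propositions 7 and 8 give validity and power. Since $d+4m\le dm$, we have $k\le2dm\min\{1/\alpha,d2^m\}$. The bound follows from (2).

For the lower bounds, choose an integer $1\le M\le m/5$ and put $h=m-5M$. Apply Lemma 13 with
$$N=\Big\lfloor\min\Big\{\frac M{12\alpha},\ \lfloor d/4\rfloor\lambda_d^h\Big\}\Big\rfloor.$$
We have $\mathrm{Ad}(G_0)=|T|+4M-2\le2N+4M$, so
$$\alpha\,\mathrm{Ad}(G_0)\le\frac M6+\frac{2M}5<\frac{7M}{12}.$$
Proposition 12 gives $Q>2^{N-3}$ whenever $n\ge2N+3M+1$.

The choice $M=1$ proves the first lower bound. For the second, take $M=\lfloor m/20\rfloor$, so that $h\ge3m/4$. If $\alpha\ge2^{-m/4}$, then
$$\frac M{12\alpha}\le\frac{m2^{m/4}}{240}\le(3/2)^{3m/4}\le\lambda_d^h.$$
Hence $N\ge m/(480\alpha)-1$. ∎

**Remark on the size of conditioning sets.** The last instance has $O(N)$ non-isolated vertices. For a small absolute constant $c>0$ and large $N$, fewer than $2^{N-3}$ tests on these vertices have a conditioning set of size at most $cN$. Isolated vertices in a conditioning set do not affect the answer. The proof of Proposition 12 therefore shows that conditioning sets of size $\Omega(m/\alpha)$ are necessary, however many tests are allowed. Algorithm 1 uses sets of size at most $d+2dm/\alpha$.

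**Proof of Theorem 2.** The upper bound follows from Proposition 8 and (2) with $k=\Delta$.

For the lower bound, put
$$q=\lfloor d/2\rfloor,\qquad k=\lfloor\Delta/2\rfloor,\qquad g=\lceil\log_2k\rceil\le m/8,\qquad D=\lfloor m/2\rfloor.$$
Let $T$ be the complete $q$-ary tree of depth $g+D$. Fix a binary subtree of depth $g$ at the root, and fix $k$ of its vertices at depth $g$. Let $\mathcal Z$ consist of the sets formed by choosing one leaf of $T_u$ for each of these $k$ vertices $u$. Then $|\mathcal Z|=q^{Dk}=d^{\Omega(m\Delta)}$.

Given $Z\in\mathcal Z$, number first those parents whose subtrees meet $Z$. There are at most two of them at each vertex of depth less than $g$, and at most one at each deeper vertex. So $Z$ is $h$-cheap for $h=2g+D\le3m/4\le m-5$.

Take $M=1$. By Proposition 11, $G_Z$ has degree at most $k+d+m\le\Delta$. The degree of $G_0$ is at most $d\le\Delta$. Proposition 12 now gives the lower bound. ∎

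**Proof of Theorem 3.** Let $\Gamma$ be a graph with $p$ vertices and degree at most $3$, where $p$ is large. We want to decide whether it has an independent set of size $\kappa$, where $1\le\kappa\le p$.

*The model.* Let $J$ be a set of *inputs*, with one input $x_v$ for each vertex and one input $y_e$ for each edge of $\Gamma$. Let $T$ be a balanced binary tree, directed toward its root $r$, with one leaf $\ell(i)$ for each $i\in J$. Add two further vertices $a$ and $b$. There are $n=3|J|+1=\Theta(p)$ vertices in total, and $T$ has depth at most $D=\lceil\log_2n\rceil$.

Put $\delta=n^{-7}$, $\tau=|T|+\delta^2\kappa$ and $\theta=\tau/(1+\tau)$. The equations are
$$\begin{aligned}
X_{x_v}&=\varepsilon_{x_v},&X_{y_{uv}}&=\delta(X_{x_u}+X_{x_v})+\varepsilon_{y_{uv}},\\
X_{\ell(x_v)}&=\delta X_{x_v}+\varepsilon_{\ell(x_v)},&X_{\ell(y_e)}&=p\delta X_{y_e}+\varepsilon_{\ell(y_e)},\\
X_a&=X_r+\varepsilon_a,&X_b&=X_r-\theta X_a+\varepsilon_b.
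\end{aligned}$$
Each non-leaf variable of $T$ is the sum of its two parents and its noise. All noise variances are $1$, except that $\mathrm{Var}(\varepsilon_{x_v})=(1-\delta^2\deg v)^{-1}$.

Call this DAG $G_0$ and the distribution $P$. The undirected graph is the moral graph of $G_0$ and has degree at most $7$. Also $\mathrm{Ad}(G_0)\le2n$.

*Step 1: conditional variances.* Let $C$ avoid $a$ and $b$, and write $w(C)=\mathrm{Var}(X_r\mid X_C)$. We show that $w(C)=\tau$ if $C=J\setminus\{x_u:u\in U\}$ for an independent set $U$ of size $\kappa$, and that $|w(C)-\tau|\ge\delta^4$ otherwise.

If $C$ contains a vertex $u\in T$, then
$$w(C)\le\mathrm{Var}(X_r-X_u)\le|T|-1+O(\delta^2n^3)\le\tau-1/2.$$
So let $C\subseteq J$. Then
$$w(C)=|T|+\delta^2\,\mathrm{Var}(Y\mid X_C),\qquad Y=\sum_vX_{x_v}+p\sum_eX_{y_e}.$$
If some $y_e\notin C$, its noise alone gives $\mathrm{Var}(Y\mid X_C)\ge p^2\ge\kappa+1$.

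Otherwise, let $U=\{v:x_v\notin C\}$. Let $\Gamma_U$ be the adjacency matrix of the subgraph induced by $U$, and let $e(U)$ be its number of edges. Given $X_C$, the variables $X_{x_u}$ with $u\in U$ have precision matrix $I+\delta^2\Gamma_U$. Hence
$$\mathrm{Var}(Y\mid X_C)=\mathbf 1^\top(I+\delta^2\Gamma_U)^{-1}\mathbf 1=|U|-2\delta^2e(U)+\delta^4(\Gamma_U\mathbf 1)^\top(I+\delta^2\Gamma_U)^{-1}\Gamma_U\mathbf 1.$$
Since $\|\Gamma_U\|\le3$ and $\|\Gamma_U\mathbf 1\|^2\le6e(U)$, the last term lies in $[0,\delta^2e(U)]$. So the variance lies between $|U|-2\delta^2e(U)$ and $|U|-\delta^2e(U)$, and $2\delta^2e(U)\le1/2$. It equals $\kappa$ if $|U|=\kappa$ and $e(U)=0$. In all other cases it differs from $\kappa$ by at least $\delta^2$.

*Step 2: yes-instances.* Let $U$ be an independent set of size $\kappa$, and put $Z=J\setminus\{x_u:u\in U\}$. Consider the SEM of $P$ for the ordering
$$(x_v)_{v\notin U};\qquad(y_e)_e;\qquad a,b,r;\qquad\text{the rest of }T\text{ as in Lemma 15};\qquad(x_u)_{u\in U}.$$
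By Step 1 and (4), $a$ and $b$ are not adjacent. We check that this SEM belongs to $\mathcal M(n,8,100D)$.

The vertices $x_u$ with $u\in U$ are pairwise non-adjacent in $H$, so each comes after all its neighbors in $H$. They therefore have no children, and their incoming edges are visible.

Given $X_Z$, the variables $X_{x_u}$ with $u\in U$ are independent. The conditional mean of $X_{x_u}$ involves only the inputs $x_v$ and $y_{uv}$ for neighbors $v$ of $u$. So Lemma 15 applies to $T$, with $\mu_{\ell(i)}=\mathbb E[X_{\ell(i)}\mid X_Z]$ at the leaves and $\mu=0$ elsewhere. Each $z\in Z$ occurs in at most four of these forms. It therefore has at most $4\cdot2D$ children in $T\setminus\{r\}$. Lemma 15 also shows that all edges among the vertices of $T\cup\{a,b\}$ are visible. Thus every hidden edge starts in $Z$.

It remains to consider the edges within $Z$. For each $u\in U$, put the inputs $y_e$ with $u\in e$ into one group. Let each remaining $y_e$ form its own group. The $X_{x_v}$ with $v\notin U$ are independent, and given them the groups are independent. So a parent of $y_e$ is either in its group, or is some $x_v$ where $v$ is an endpoint of an edge in that group. Each $x_v$ meets at most three groups, and each group has at most three members. Hence each vertex of $Z$ has at most $9$ proper descendants in $Z$.

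A vertex of $Z$ thus has at most $9+3+8D$ outgoing hidden edges, where the $3$ counts $a$, $b$ and $r$. At most $10(12+8D)<100D$ hidden edges are reachable from any vertex.

For this true model, an output with the adjacencies of $G_0$ has false discovery rate at least $1/(2n)$. By validity, the algorithm returns these adjacencies on $P$ with probability at most $2n\alpha=1/3$.

*Step 3: no-instances.* Suppose that $\Gamma$ has no independent set of size $\kappa$. We show that, for every edge $i\to j$ of $G_0$ and every $C$, the partial correlation of $X_i$ and $X_j$ given $X_C$ is $\Omega(n^{-30})$ in absolute value. For the edge $a\to b$, this follows from Step 1 and (4), because $\tau$ and all variances are $O(n)$.

For the other edges, let $S=C\cup\{i,j\}$ and let $R$ be its complement. Put
$$K^S=(\Sigma_{SS})^{-1}=K_{SS}-K_{SR}K_{RR}^{-1}K_{RS}.$$
The partial correlation is $-K^S_{ij}/(K^S_{ii}K^S_{jj})^{1/2}$, and $\|K^S\|\le\|K\|=O(1)$. So it suffices to bound $|K^S_{ij}|$ from below. We use that the inverse of every principal submatrix of $K$ has norm at most $\|\Sigma\|\le\mathrm{tr}\,\Sigma=O(n^2)$.

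- **The edges $r\to a$ and $r\to b$.** Here $|K^S_{ij}|$ is one of $1$, $1+\theta$ and $(1-\theta)/(1+\theta^2)$. Each of these is $\Omega(1/n)$.

- **Edges of $T$.** First set the weights of all edges out of $J$ to zero. The factorization (5) then applies, since the triangle lies in the part containing $j$. It gives $|K^S_{ij}|\ge1/n$, because $\varphi$ has variance at most $n$. Restoring the weights changes $K$ by $O(n\delta)$ in norm. This changes $\Sigma$, and hence $K^S$, by $O(n^5\delta)=O(n^{-2})$.

- **Edges out of $J$.** Here $|K_{ij}|\ge\delta$ and $\|K_{iR}\|=O(n\delta)$. If $j\in J$, then also $\|K_{Rj}\|=O(n\delta)$, so $|K^S_{ij}-K_{ij}|=O(n^4\delta^2)$. If $j=\ell(i)$, then $K_{iR}$ is supported on $R_1=R\cap J$, while $K_{Rj}$ is supported on $R_2=R\setminus J$ and has norm $O(1)$. The relevant block of the inverse is
$$(K_{RR}^{-1})_{R_1R_2}=-(K_{R_1R_1})^{-1}K_{R_1R_2}(K_{RR}^{-1})_{R_2R_2},$$
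which has norm $O(n^5\delta)$. So $|K^S_{ij}-K_{ij}|=O(n^6\delta^2)=O(\delta/n)$. In both cases $|K^S_{ij}|\ge\delta/2$.

For large $n$, all these partial correlations therefore exceed $2n^{-31}$ in absolute value. Since faithful parameters are dense, $P$ is a limit in total variation of faithful models on $G_0$ to which the power requirement applies. These models have the same undirected graph as $P$. The algorithm draws a bounded number of samples, so its output probabilities are continuous in total variation. Hence it returns the adjacencies of $G_0$ on $P$ with probability at least $2/3$.

*Conclusion.* Run the algorithm on samples from $P$, and answer "no" exactly when it returns the adjacencies of $G_0$. By Steps 2 and 3, this answer is correct with probability at least $2/3$.

An algorithm with runtime $t$ reads at most $t$ bits of its samples. The parameters of $P$ are rationals of length $O(\log n)$, so these bits can be simulated to within total variation distance $0.01$ in time polynomial in $t$ and $n$. Since $n=\Theta(p)$, both claims follow from the hardness results stated in Appendix A. ∎
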